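\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\DeclareMathOperator{\argmin}{argmin}

\title{A coupling proof of the limit theorem for the\\ percentile bootstrap in monotone regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{GJ23}, Groeneboom and Jongbloed determine the random limit of the conditional distribution function of a percentile bootstrap estimate in monotone regression. We give a short proof of their theorem. The data are embedded in one Brownian motion and the bootstrap noise in another, after which the result follows from a deterministic lemma on minimizers. No functional central limit theorem or maximal inequality is used, and the errors only need a finite variance. The corresponding theorem for credible intervals is a corollary.
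\end{abstract}

\section{Introduction}
\label{sec:intro}
Least squares estimates of a monotone function are easy to compute, but their limit distributions are not normal, and interval estimates based on them need their own theory. General accounts of the subject are \cite{RWD88} and \cite{GJ14}.

The data in this note are $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$, where
\begin{align*}
Y_i=f_0(X_i)+\e_i,\qquad i=1,\dots,n.
\end{align*}
The function $f_0:[0,1]\to\R$ is nondecreasing, and the $X_i$ are a sample from a density $g$ on $[0,1]$. The errors are i.i.d.\ and independent of the design, with mean zero and variance $\s_0^2\in(0,\infty)$.

In \cite{CG21}, credible intervals for $f_0(t_0)$ are obtained by drawing a step function from a normal posterior and projecting it on the monotone functions. Their coverage is governed by Theorem 3.3 of that paper, in which the limit is a conditional probability involving two Brownian motions. A multivariate version is proved in \cite{WG23}, using max--min formulas and the small and large deviation arguments of \cite{HZ20}. In \cite{GJ23} the method is recast as a percentile bootstrap, and Theorem 3.1 there gives the same limit for this bootstrap. That is the theorem we prove.

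The proof in \cite{GJ23} starts from the switch relation of \cite{G85}, which expresses the estimate through the location of a minimum, and so does ours. It then needs three things. The first is weak convergence of two local processes, obtained from Rebolledo's martingale central limit theorem. The second is tightness of the location of the minimum, for which the reader is referred to the method of Lemma 3.5 in \cite{GJ14}. The third is a passage from these facts to convergence of conditional probabilities.

One construction takes care of all three. If time is measured by counting observations, the errors form a random walk and the monotonicity of $f_0$ makes the drift exactly convex. We embed the walk, for every $n$, in the \emph{same} Brownian motion $W_1$, and we take the bootstrap noise from a second one, $W_2$. Convergence of the processes then comes from the continuity of two fixed paths. The minimum stays in a bounded set because these paths grow at most linearly. Finally, the conditioning $\s$-algebra no longer depends on $n$, so we can simply take conditional expectations.

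The ingredients have a history in the theory of the least squares estimator itself. Partial sums in the order of the design are used in \cite{B70} and \cite{W81}; see \cite{MSK23} for a recent treatment. Localization by comparing a convex drift with the growth of the noise appears in \cite{AH06}. Brownian approximations with a rate are used in \cite{D07} and \cite{HK22}. We need no rate, so that Skorokhod's embedding and the law of large numbers are enough.

In Section \ref{sec:boot} we define the bootstrap and state the theorem, and in Section \ref{sec:proof} we prove it. In Section \ref{sec:cred} we deduce the result for credible intervals. The consistency of the variance estimate is checked in the Appendix.

\section{The percentile bootstrap}
\label{sec:boot}
Let $J=J_n$ and $I_j=((j-1)/J,j/J]$, $1\le j\le J$. Write $N_j$ for the number of $X_i$ in $I_j$, and $\bar Y_j$ for the mean of the corresponding $Y_i$. As in \cite{CG21} and \cite{GJ23}, the variance is estimated by the empirical Bayes estimate
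\begin{align}
\label{sigma}
\hat\s_n^2=\frac1n\sum_{j=1}^J\sum_{X_i\in I_j}(Y_i-\bar Y_j)^2
+\frac1n\sum_{j=1}^J\frac{N_j(\bar Y_j-\zeta_j)^2}{1+N_j\lambda_j^2}\,.
\end{align}
Here the constants $\zeta_j$ are bounded and the constants $\lambda_j>0$ stay away from zero, uniformly in $j$ and $n$. Given $D_n$, one draws independently
\begin{align}
\label{draw}
Y_j^*\sim N\bigl(\bar Y_j,\hat\s_n^2/N_j\bigr),\qquad j=1,\dots,J.
\end{align}
For an empty interval we put $\bar Y_j=Y_j^*=0$. The cusum diagram consists of the points
\begin{align}
\label{cusum}
(R_j,S_j)=\Bigl(\sum_{k\le j}N_k,\ \sum_{k\le j}N_kY_k^*\Bigr),\qquad j=0,\dots,J.
\end{align}
The value of the bootstrap estimate $\hat f_n^*$ on $I_j$ is the left derivative at $R_j$ of the greatest convex minorant of this diagram (read as $-\infty$ if $R_j=0$). We write $a_n\ll b_n$ for $a_n/b_n\to0$.

\begin{theorem}
\label{th:main}
Let $t_0\in(0,1)$. Suppose that $g$ is continuous and positive at $t_0$, that $f_0$ has a derivative $f_0'(t_0)>0$ at $t_0$, and that $n^{1/3}\ll J\ll n$. Put
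\begin{align*}
\Delta_n(x)=\P\Bigl(n^{1/3}\bigl\{\hat f_n^*(t_0)-f_0(t_0)\bigr\}\le x\Bigm|D_n\Bigr),
\qquad c=\Bigl(\frac{4\s_0^2f_0'(t_0)}{g(t_0)}\Bigr)^{1/3}.
\end{align*}
Then, for every $x\in\R$,
\begin{align}
\label{limit}
\Delta_n(x)\stackrel{\mathcal D}{\longrightarrow}
\P\Bigl(c\,\argmin_{t\in\R}\bigl[W_1(t)+W_2(t)+t^2\bigr]\le x\Bigm|W_1\Bigr),\qquad n\to\infty,
\end{align}
for two independent standard two-sided Brownian motions $W_1$ and $W_2$.
\end{theorem}

\begin{remark}
This contains Theorem 3.1 of \cite{GJ23}, where the errors are sub-Gaussian and $n^{1/3}\ll J\ll n^{2/3}$. The usual conditions on $f_0$ and $g$ at $t_0$ are left implicit there. Since $I_j\ni t_0$ is nonempty with probability tending to one, the convention for empty intervals does not matter.
\end{remark}

\section{Convergence of the percentile bootstrap}
\label{sec:proof}
We use two lemmas. The first is a rescaled two-sided form of Skorokhod's embedding, which states the following (Theorem 37.7 in \cite{B95}). Let $\xi$ have mean $0$ and variance $1$, and let $V$ be a standard Brownian motion on $[0,\infty)$. Then there are stopping times $0=T_0\le T_1\le\cdots$ of $V$ such that the $V(T_k)-V(T_{k-1})$ are independent copies of $\xi$, and the $T_k-T_{k-1}$ are i.i.d.\ with mean $1$.

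\begin{lemma}
\label{lem:embed}
Let $\xi$ have mean $0$ and variance $1$, and let $W$ be a standard two-sided Brownian motion. For each $m>0$ there are times $\tau_k$, $k\in\mathbb Z$, which are measurable functions of $W$, such that $\tau_0=0$, the variables
\begin{align*}
\xi_k=\sqrt m\,\bigl\{W(\tau_k)-W(\tau_{k-1})\bigr\},\qquad k\in\mathbb Z,
\end{align*}
are independent copies of $\xi$, and
\begin{align*}
\eta_m=\sup_{k\in\mathbb Z}\frac{|\tau_k-k/m|}{1+|k/m|}\stackrel{\P}{\longrightarrow}0,\qquad m\to\infty.
\end{align*}
\end{lemma}

\begin{proof}
Apply the embedding to the independent Brownian motions $\sqrt m\,W(t/m)$ and $-\sqrt m\,W(-t/m)$, $t\ge0$, with the same stopping rules for all $m$. Call the resulting times $T_k$ and $T_k'$, and put $\tau_k=T_k/m$ and $\tau_{-k}=-T_k'/m$ for $k\ge0$. Then the $\xi_k$ are as required.

The supremum over $k\ge0$ equals $\sup_k|T_k-k|/(m+k)$. For any fixed sequence with $T_k/k\to1$, this tends to zero as $m\to\infty$. The law of $(T_k)$ does not depend on $m$, and by the strong law it is concentrated on such sequences. The same holds for $(T_k')$.
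\end{proof}

The second lemma is deterministic.

\begin{lemma}
\label{lem:argmin}
Let $y\in\R$, and let $\Gamma_n\subset\R$ be finite sets containing $0$, such that every rational number is the limit of a sequence $s_n\in\Gamma_n$. Let $U_n$ minimize
\begin{align}
\label{Zn}
Z_n(t)=B_n(t)+2\int_0^t\{\phi_n(s)-y\}\,ds,\qquad t\in\Gamma_n,
\end{align}
where
\begin{enumerate}
\item[(i)] $B_n(0)=0$, and there is a constant $C$ with $|B_n(t)|\le C(1+|t|)$ on $\Gamma_n$ for all large $n$;
\item[(ii)] for a continuous function $B$ and every $K>0$, $\max_{t\in\Gamma_n,\,|t|\le K}|B_n(t)-B(t)|\to0$;
\item[(iii)] $\phi_n$ is nondecreasing on $(\min\Gamma_n,\max\Gamma_n]$, and $\phi_n(s)\to s$ for every $s\in\R$.
\end{enumerate}
If $Z(t)=B(t)+t^2-2yt$ has a unique minimizer $U$ on $\R$, then $U_n\to U$.
\end{lemma}

\begin{proof}
Let $q_n(t)$ be the second term of (\ref{Zn}). By (iii) it is convex, and by bounded convergence it tends to $t^2-2yt$ uniformly on bounded intervals. Take $K=2C+2|y|+1$. Then $q_n(\pm K)>2CK$ for large $n$. Since $q_n$ is convex and $q_n(0)=0$, it follows that
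\begin{align*}
q_n(t)>2C|t|\ge|B_n(t)|,\qquad t\in\Gamma_n,\ |t|\ge K.
\end{align*}
For these $t$ we have $Z_n(t)>0=Z_n(0)$, so $|U_n|<K$. If $s$ is rational and $s_n\in\Gamma_n$ tends to $s$, uniform convergence on bounded sets gives
\begin{align*}
Z(U_n)=Z_n(U_n)+o(1)\le Z_n(s_n)+o(1)=Z(s)+o(1).
\end{align*}
As $Z$ is continuous, every limit point of $(U_n)$ minimizes $Z$, and so equals $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $y=x/c$. Our units for function values, for distances in $[0,1]$ and for numbers of observations are
\begin{align*}
\delta=cn^{-1/3},\qquad \ell=\delta/f_0'(t_0),\qquad m=ng(t_0)\ell.
\end{align*}
The definition of $c$ says that $\delta\sqrt m=2\s_0$. Let $j_0=\lceil Jt_0\rceil$, so that $t_0\in I_{j_0}$, and put
\begin{align*}
r=R_{j_0},\qquad u_j=(R_j-r)/m,\qquad\Gamma_n=\{u_0,\dots,u_J\}.
\end{align*}

\smallskip
\noindent\emph{Step 1: the coupling.}
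The law of $\Delta_n(x)$ is determined by that of $D_n$, so we may construct the data anew for each $n$. Let $(X_i)_{i\ge1}$, $W_1$ and $W_2$ be independent, and let $\F$ be the $\s$-algebra generated by $(X_i)_{i\ge1}$ and $W_1$. Apply Lemma \ref{lem:embed} to $W_1$ and the law of $\e_1/\s_0$. Give $X_{(i)}$, the $i$th smallest of $X_1,\dots,X_n$, the error $\s_0\xi_{i-r}$. Conditionally on the design, these errors are i.i.d.\ with the law of $\e_1$. So $D_n$ has the right distribution, and it is $\F$-measurable. For $N_j>0$ define $Y_j^*$ by
\begin{align*}
N_jY_j^*=N_j\bar Y_j+\hat\s_n\sqrt m\,\bigl\{W_2(u_j)-W_2(u_{j-1})\bigr\}.
\end{align*}
Since $u_j-u_{j-1}=N_j/m$, the conditional law of $(Y_j^*)$ given $\F$ is (\ref{draw}). We may therefore condition on $\F$ instead of $D_n$ in the definition of $\Delta_n(x)$.

\smallskip
\noindent\emph{Step 2: the switch relation.}
Subtract a line of slope $a=f_0(t_0)+y\delta$ from the diagram (\ref{cusum}) and rescale:
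\begin{align*}
Z_n(u_j)=\frac{S_j-S_{j_0}-a(R_j-r)}{\s_0\sqrt m}\,.
\end{align*}
The Brownian increments telescope, and $\sqrt m/\s_0=2/\delta$. Hence $Z_n$ has exactly the form (\ref{Zn}), with
\begin{align}
\label{Bphi}
B_n(t)=W_1(\tau_{mt})+\frac{\hat\s_n}{\s_0}\,W_2(t),\qquad
\phi_n(s)=\frac{f_0\bigl(X_{(r+\lceil ms\rceil)}\bigr)-f_0(t_0)}{\delta}\,.
\end{align}
Let $U_n$ be the largest minimizer of $Z_n$ on $\Gamma_n$. It is also the largest minimizer of the greatest convex minorant of $Z_n$. So this minorant has a nonpositive left derivative at $0$ if and only if $U_n\ge0$. In other words, $\hat f_n^*(t_0)\le a$ if and only if $U_n\ge0$, and
\begin{align}
\label{switch}
\Delta_n(x)=\P(U_n\ge0\mid\F).
\end{align}

\smallskip
\noindent\emph{Step 3: convergence of the minimizer.}
Let $B=W_1+W_2$, and let $U$ minimize $Z(t)=B(t)+t^2-2yt$. Almost surely $U$ exists, because $B(t)/t\to0$ as $|t|\to\infty$. It is almost surely unique, as the notation in (\ref{limit}) presupposes: a continuous Gaussian process on $\R$ whose increments have nonzero variance has almost surely at most one minimizer (Lemma 2.6 in \cite{KP90}). We show that $U_n\to U$ in probability.

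For fixed $s$, put $j(s)=\lceil J(t_0+\ell s)\rceil$. Since $J\ell\to\infty$, we have $j(s)/J=t_0+\ell\{s+o(1)\}$. Up to the sign of $s$, the count $R_{j(s)}-r$ is therefore binomial with mean $m\{|s|+o(1)\}$. Chebyshev's inequality, Lemma \ref{lem:embed} and the consistency of $\hat\s_n$ (see the Appendix) give, in probability,
\begin{align}
\label{three}
u_{j(s)}\to s\quad(s\in\mathbb Q),\qquad\eta_m\to0,\qquad\hat\s_n\to\s_0.
\end{align}
Every subsequence has a further subsequence along which these countably many limits hold almost surely. It suffices to verify the hypotheses of Lemma \ref{lem:argmin} along such a subsequence, for almost every fixed outcome.

The condition on $\Gamma_n$ is the first part of (\ref{three}). The paths $W_1$ and $W_2$ are continuous and bounded in absolute value by a multiple of $1+|t|$, and $|\tau_{mt}-t|\le\eta_m(1+|t|)$ on $\Gamma_n$. This gives (i) and (ii). The function $\phi_n$ is nondecreasing because $f_0$ is. If $s'<s<s''$ with $s'$ and $s''$ rational, then eventually $R_{j(s')}<r+ms<R_{j(s'')}$, and hence
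\begin{align*}
j(s')/J<X_{(r+\lceil ms\rceil)}\le j(s'')/J.
\end{align*}
So $X_{(r+\lceil ms\rceil)}=t_0+\ell\{s+o(1)\}$. Since $f_0'(t_0)\ell=\delta$, we get $\phi_n(s)\to s$, which is (iii).

\smallskip
\noindent\emph{Step 4: conditioning.}
Almost surely $\liminf_{t\downarrow0}B(t)/t=-\infty$, so $Z$ takes negative values and $U\ne0$. By (\ref{switch}) and Step 3,
\begin{align}
\label{L1}
\E\bigl|\Delta_n(x)-\P(U\ge0\mid\F)\bigr|\le\E\bigl|1_{\{U_n\ge0\}}-1_{\{U\ge0\}}\bigr|\longrightarrow0.
\end{align}
The design is independent of $(W_1,W_2)$, so $\P(U\ge0\mid\F)=\P(U\ge0\mid W_1)$.

To identify this limit, put $\widetilde W_i(t)=W_i(y-t)-W_i(y)$, $i=1,2$. These are independent standard two-sided Brownian motions, and $\widetilde W_1$ generates the same $\s$-algebra as $W_1$. The function $\widetilde W_1(t)+\widetilde W_2(t)+t^2=Z(y-t)-Z(y)$ is minimal at $y-U$. Therefore
\begin{align*}
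\P(U\ge0\mid W_1)=\P\Bigl(c\,\argmin_{t\in\R}\bigl[\widetilde W_1(t)+\widetilde W_2(t)+t^2\bigr]\le x\Bigm|\widetilde W_1\Bigr),
\end{align*}
and (\ref{limit}) follows.
\end{proof}

\section{Credible intervals}
\label{sec:cred}
In \cite{CG21}, the step heights have independent $N(\zeta_j,\s_0^2\lambda_j^2)$ priors. With $\hat\s_n^2$ substituted for $\s_0^2$, they are independent under the posterior $\Pi(\,\cdot\mid D_n)$, with
\begin{align}
\label{posterior}
\theta_j\sim N\Bigl(\frac{N_j\bar Y_j+\zeta_j/\lambda_j^2}{N_j+1/\lambda_j^2}\,,\ \frac{\hat\s_n^2}{N_j+1/\lambda_j^2}\Bigr).
\end{align}
The projected draw $f_\theta^*$ is defined like $\hat f_n^*$, with $\theta_j$ in place of $Y_j^*$. Its limit behavior, found in Theorem 3.3 of \cite{CG21}, follows by comparing the two draws.

\begin{corollary}
In addition to the conditions of Theorem \ref{th:main}, suppose that $\inf g>0$, $\E\e_1^4<\infty$ and $J\ll n^{2/3}$. Then, for every $x\in\R$,
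\begin{align*}
\Pi\Bigl(n^{1/3}\bigl\{f_\theta^*(t_0)-f_0(t_0)\bigr\}\le x\Bigm|D_n\Bigr)-\Delta_n(x)\stackrel{\P}{\longrightarrow}0,
\end{align*}
so that the posterior probability also has the limit (\ref{limit}).
\end{corollary}

\begin{proof}
Let $\gamma=\inf g$. By the Chernoff bound, $\min_jN_j\ge\gamma n/(2J)$ outside an event of probability at most $Je^{-\gamma n/(8J)}\to0$, which we discard. With $\kappa_j=N_j\lambda_j^2/(1+N_j\lambda_j^2)$, we can realize (\ref{posterior}) as
\begin{align*}
\theta_j=Y_j^*+(1-\kappa_j)(\zeta_j-\bar Y_j)-(1-\sqrt{\kappa_j})(Y_j^*-\bar Y_j).
\end{align*}
Given the design, both the mean error in $I_j$ and the normal variable $(Y_j^*-\bar Y_j)/\hat\s_n$ have fourth moment $O(N_j^{-2})$. Since $\sum_jN_j^{-2}=O(J^3/n^2)\to0$, it follows that $\max_j(|\bar Y_j|+|Y_j^*|)=O_p(1)$. Also $0\le1-\sqrt{\kappa_j}\le1-\kappa_j=O(J/n)$, uniformly in $j$. An isotonic regression is a maximum of minima of weighted averages (Theorem 1.4.4 in \cite{RWD88}), so
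\begin{align*}
|f_\theta^*(t_0)-\hat f_n^*(t_0)|\le\max_j|\theta_j-Y_j^*|=O_p(J/n)=o_p(n^{-1/3}).
\end{align*}
Taking expectations in (\ref{limit}) shows that $n^{1/3}\{\hat f_n^*(t_0)-f_0(t_0)\}$ converges in distribution. The limit has no atoms, since $\P(U=0)=0$ for every $y$ in Step 4. Hence the probability that exactly one of $f_\theta^*(t_0)$ and $\hat f_n^*(t_0)$ exceeds $f_0(t_0)+xn^{-1/3}$ tends to zero. This probability bounds the $L_1$ distance between the two conditional probabilities.
\end{proof}

\section{Concluding remarks}
The proof is short because the representation (\ref{Zn}), (\ref{Bphi}) holds for the whole cusum diagram, without a remainder. The intervals $I_j$ enter only through $\hat\s_n$ and the set $\Gamma_n$ over which we minimize. This also explains the two bounds on $J$: the condition $J\gg n^{1/3}$ makes $\Gamma_n$ dense in the limit, and $J\ll n$ makes $\hat\s_n$ consistent. Any other consistent estimate of $\s_0$ could be used.

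The coupling does not depend on $x$. So (\ref{L1}) also gives the joint limit of $\Delta_n(x_1),\dots,\Delta_n(x_k)$. It is the vector of the probabilities $\P(U\ge0\mid W_1)$ for $y=x_1/c,\dots,x_k/c$, all computed from the same pair $(W_1,W_2)$.

\section*{Appendix}
\textsc{Consistency of the variance estimate (\ref{sigma})}\\
Let $\bm Y$, $\bm f$ and $\bm\e$ be the vectors with coordinates $Y_i$, $f_0(X_i)$ and $\e_i$. Let $H$ be the orthogonal projection of $\R^n$ that averages coordinates within each $I_j$. The first term of (\ref{sigma}) is $n^{-1}\|\bm Y-H\bm Y\|^2$, and
\begin{align*}
\bm Y-H\bm Y=\bm\e-H\bm\e+(\bm f-H\bm f).
\end{align*}
Since $H$ depends only on the design and has rank at most $J$, we have $\E\|H\bm\e\|^2\le\s_0^2J=o(n)$. The oscillations of $f_0$ on the intervals $I_j$ add up to at most $f_0(1)-f_0(0)$, so
\begin{align*}
\E\|\bm f-H\bm f\|^2\le n\,\{f_0(1)-f_0(0)\}^2\max_j\P(X_1\in I_j)=o(n).
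\end{align*}
By the law of large numbers $n^{-1}\|\bm\e\|^2\to\s_0^2$ in probability, and the first term of (\ref{sigma}) therefore has the same limit. In the second term, $N_j/(1+N_j\lambda_j^2)\le\lambda_j^{-2}$ and $\E\bar Y_j^2\le\sup f_0^2+\s_0^2$. Its expectation is thus $O(J/n)$, which tends to zero.

\end{document}
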